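# An Elementary Proof of the Inaba–Katoh–Imai Bounds for Variance-Based k-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Inaba, Katoh and Imai showed that, for fixed $d$ and $k$, an optimum $k$-clustering of $n$ points in $\mathbb R^d$ can be found with $O(n^{dk+1})$ arithmetic operations under the sum of squared errors (the $k$-means problem), and with $O(n^{(d+2)k+1})$ operations under the all-pairs sum of squared errors. Their proof enumerates the cells of an arrangement of algebraic surfaces. We give a self-contained proof of both bounds that uses no real algebraic geometry.

For the sum of squared errors no arrangement is needed at all. From an optimum $(k-1)$-clustering we write down $O(n^d)$ grid points, and show that some $k$ of them induce an exactly optimum $k$-clustering. The proof uses only the centroid identity and the triangle inequality. For the all-pairs criterion, standard linear algebra suffices and gives the smaller bound $O(n^{(d+2)(k-1)+1})$.

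## 1 Introduction

Variance-based clustering divides a point set into groups that are concentrated around their centroids. The standard bound for solving it exactly is due to Inaba, Katoh and Imai [6]. This paper gives a simpler proof of that bound.

**Definition of the problem:** Let $S$ be a set of $n$ points in $\mathbb R^d$, and let $1\le k\le n$. A $k$-clustering is a partition of $S$ into $k$ nonempty clusters. For a nonempty set $A\subseteq S$ with centroid $\bar x(A)$, put

$$V(A)=\sum_{x\in A}\|x-\bar x(A)\|^2 .$$

The *sum of squared errors* of a clustering $(S_1,\dots,S_k)$ is $\sum_j V(S_j)$, and its *all-pairs sum of squared errors* is $\sum_j |S_j|V(S_j)$. These are the criteria $\mathrm{Var}^1$ and $\mathrm{Var}^2$ of [6]. Throughout, $d$ and $k$ are fixed, and time is the number of arithmetic operations ($+,-,\times,\div$) and comparisons. We assume neither general position nor any bound on the coordinates.

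**Previous results on exact algorithms:** The main theorem on exact clustering in [6], Theorem 5 there, states that the two criteria can be minimized in $O(n^{dk+1})$ and $O(n^{(d+2)k+1})$ time, respectively. For the first bound, the $k$ centers are regarded as one point of $\mathbb R^{dk}$, and the Voronoi partitions of $S$ are read off from an arrangement of $O(n)$ quadrics in that space. This reduction is brief, but it leaves the work to two substantial results. One is a bound on the number of cells, as in Warren [14]. The other is an algorithm that finds all of them, as in Basu, Pollack and Roy [3].

The usual way to avoid quadrics is linearization, which treats the squared norm of each center as an independent variable. It is mentioned in [6], with credit to Ishiguro; see Onn and Rothblum [10] and Tan [12] for related methods. However, even after normalization it leaves $(d+1)(k-1)-1$ parameters, which is more than $dk$ when $k>d+2$. It therefore gives $n^{O(dk)}$, but not the stated exponent.

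Bai, Fomin and Xu [2] recently obtained an exponent sublinear in $k$ for $d=2$, by a considerably longer argument that builds on [6]. They also record a folklore set of candidate centers for integer inputs, whose size depends on the magnitude of the coordinates. We know of no earlier proof of the exponent $dk+1$ for all $d$ and $k$ that avoids real algebraic geometry.

**Previous work behind our argument:** The test for moving one point between clusters is that of Hartigan and Wong [5]. Telgarsky and Vattani [13] observed that it forces a gap between clusters, and Manthey and van Rhijn [8] round centers to a grid in their smoothed analysis of this heuristic. Merging two clusters to show that their centroids are far apart appears in Ostrovsky, Rabani, Schulman and Swamy [11]. Related exchange arguments are used in the exact subexponential algorithms of Tan [12] and of Bai, Bjerde, Fomin, More and Xu [1]. Grids at several scales are familiar from approximation algorithms (Matoušek [9], Har-Peled and Mazumdar [4]). Passing from $k-1$ to $k$ clusters is the basis of a heuristic of Likas, Vlassis and Verbeek [7].

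**Our results:** We prove both parts of [6, Theorem 5] without relying on any cited result. The new argument, in Section 2, concerns the sum of squared errors. From an optimum $(k-1)$-clustering we compute one number $\sigma$ by sorting. In an optimum $k$-clustering, the centroid of a cluster of size $m$ then has two properties:

- it lies within $O(\sigma/m^{1/2})$ of one of the $k-1$ old centroids;
- it can be moved by a small constant times $\sigma/m^{3/2}$ without changing the Voronoi partition.

The ratio of these lengths is $O(m)$, so a grid of $O(m^d)$ points locates the centroid well enough. This gives $O(n^d)$ candidates in all, and trying every $k$-tuple takes $O(n^{dk+1})$ time.

Section 3 treats the all-pairs criterion. There linearization loses nothing, and we only assemble known ideas.

## 2 A grid algorithm for the sum of squared errors

Expanding the square and using $\sum_{x\in A}(x-\bar x(A))=0$ gives the centroid identity

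$$\sum_{x\in A}\|x-c\|^2=V(A)+|A|\,\|\bar x(A)-c\|^2\qquad(c\in\mathbb R^d).\tag{1}$$

In particular, measuring a cluster from any point gives an upper bound on its cost.

Let $k\ge2$, and let $E_k$ denote the optimum cost with $k$ clusters. Fix an optimum $(k-1)$-clustering $(T_1,\dots,T_{k-1})$, with centroids $\nu_i$, which the algorithm will know. Fix also an optimum $k$-clustering $(S_1,\dots,S_k)$, with centroids $\mu_j$ and sizes $n_j$.

The *gain* of a nonempty set $A\subseteq T_i$ is

$$g(A)=|A|\,\|\bar x(A)-\nu_i\|^2=\frac1{|A|}\Big\|\sum_{x\in A}(x-\nu_i)\Big\|^2 .$$

By (1), this is what we save by measuring $A$ from its own centroid instead of from $\nu_i$. We estimate the largest gain one coordinate at a time. Put

$$\sigma=\max\ \frac{\big|\sum_{x\in A}(x-\nu_i)_t\big|}{\big\lceil\sqrt{|A|}\,\big\rceil},$$

where the maximum is over all $i$, all nonempty $A\subseteq T_i$ and all coordinates $t$. (The ceiling only spares the algorithm from extracting square roots.) Since $\sqrt a\le\lceil\sqrt a\rceil\le2\sqrt a$ for $a\ge1$, we have

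$$\sigma^2\le\max_A g(A)\le4d\sigma^2.\tag{2}$$

For given $i$, $t$ and $|A|$, the best set $A$ consists of the points of $T_i$ with the largest, or with the smallest, $t$-th coordinates. Hence sorting and prefix sums give $\sigma$ in $O(n\log n)$ time. Some $T_i$ contains two distinct points, so $\sigma>0$.

We first show that the new centroids are far from each other.

**Lemma 1** *For all $j\ne l$,*

$$\sigma^2\le E_{k-1}-E_k\le n_j\|\mu_j-\mu_l\|^2 .$$

**Proof:** Take $A\subseteq T_i$ with $g(A)\ge\sigma^2$. It is a proper subset because $g(T_i)=0$. Making it a separate cluster gives $E_k\le E_{k-1}-\sigma^2$. Next, merge $S_j$ with $S_l$ and measure the union from $\mu_l$. By (1), this gives $E_{k-1}\le E_k+n_j\|\mu_j-\mu_l\|^2$. $\square$

It follows that they need only be known approximately.

**Lemma 2** *Suppose that $\|c_j-\mu_j\|<\sigma/(16n_j^{3/2})$ for $j=1,\dots,k$. Then every $x\in S_j$ is strictly closer to $c_j$ than to any $c_l$ with $l\neq j$.*

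**Proof:** Put $a=\|x-\mu_j\|$, $b=\|x-\mu_l\|$ and $m=\min\{n_j,n_l\}$. If $A$ is a set of $r\ge1$ points not containing $x$, the centroid of $A\cup\{x\}$ is $c=(r\bar x(A)+x)/(r+1)$, and (1) gives

$$V(A\cup\{x\})-V(A)=\frac r{r+1}\|x-\bar x(A)\|^2=\frac{r+1}r\|x-c\|^2 .$$

Thus, if $n_j\ge2$, removing $x$ from $S_j$ saves $\frac{n_j}{n_j-1}a^2$, and adding it to $S_l$ costs $\frac{n_l}{n_l+1}b^2$. By optimality,

$$a^2\le\Big(1-\frac1{n_j}\Big)\Big(1-\frac1{n_l+1}\Big)b^2\le\Big(1-\frac1{2m}\Big)b^2 .$$

This also holds if $n_j=1$, since then $a=0$. Hence $a\le(1-\frac1{4m})b$, and $\|\mu_j-\mu_l\|\le a+b\le2b$. Lemma 1, applied to the smaller of the two clusters, now yields

$$b-a\ge\frac b{4m}\ge\frac{\|\mu_j-\mu_l\|}{8m}\ge\frac{\sigma}{8m^{3/2}} .$$

Replacing $\mu_j,\mu_l$ by $c_j,c_l$ changes each of $a$ and $b$ by less than $\sigma/(16m^{3/2})$, so their difference remains positive. $\square$

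The same number $\sigma$ tells us where to look for the new centroids.

**Lemma 3** *For every $j$ there is an $i$ with $\|\mu_j-\nu_i\|\le4dk^2\sigma/\sqrt{n_j}$.*

**Proof:** Consider the nonempty sets $A_{ij}=T_i\cap S_j$, of which there are fewer than $k^2$. Applying (1) to each of them gives

$$E_{k-1}=\sum V(A_{ij})+\sum|A_{ij}|\,\|\bar x(A_{ij})-\nu_i\|^2,$$

$$E_k=\sum V(A_{ij})+\sum|A_{ij}|\,\|\bar x(A_{ij})-\mu_j\|^2 .$$

The last sum in the first line is a sum of gains, so it is at most $4dk^2\sigma^2$ by (2). Since $E_k\le E_{k-1}$, the last sum in the second line obeys the same bound. Given $j$, choose $i$ with $|A_{ij}|\ge n_j/k$. Then both $\nu_i$ and $\mu_j$ are within $\sqrt{4dk^3\sigma^2/n_j}\le 2dk^2\sigma/\sqrt{n_j}$ of $\bar x(A_{ij})$. $\square$

Let $G$ be the set of all points

$$\nu_i+\frac{\sigma}{64ds^3}\,z,$$

where $1\le i\le k-1$, where $s\in\{1,2,4,8,\dots\}$ satisfies $s^2\le n$, and where $z\in\mathbb Z^d$ satisfies $\|z\|_\infty\le256d^2k^2s^2$.

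**Theorem 1** *The set $G$ has $O(n^d)$ points. It contains points $c_1,\dots,c_k$ such that assigning each point of $S$ to its nearest $c_j$ produces $(S_1,\dots,S_k)$, without ties.*

**Proof:** Each $s$ contributes $O(s^{2d})$ points, and this geometric series sums to $O(n^d)$.

Given $j$, take $i$ from Lemma 3 and take $s$ with $s\le\sqrt{n_j}<2s$. The vector $(64ds^3/\sigma)(\mu_j-\nu_i)$ has norm at most $256d^2k^2s^2$. Rounding its coordinates to the nearest integers therefore gives an admissible $z$. The corresponding point $c_j\in G$ satisfies

$$\|c_j-\mu_j\|\le\frac{\sqrt d}2\cdot\frac{\sigma}{64ds^3}\le\frac{\sigma}{16(2s)^3}<\frac{\sigma}{16n_j^{3/2}},$$

so Lemma 2 applies. $\square$

**A grid algorithm for the $k$-clustering:**

1. If $k=1$, return $S$. Otherwise find an optimum $(k-1)$-clustering recursively, and compute $\sigma$ and $G$.
2. For every $(c_1,\dots,c_k)\in G^k$, assign each point of $S$ to a nearest $c_j$. If all $k$ clusters are nonempty, compute their centroids and the sum of squared errors.
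3. Return the cheapest clustering found.

**Theorem 2** *For fixed $d$ and $k$, the grid algorithm finds a $k$-clustering with minimum sum of squared errors in $O(n^{dk+1})$ time.*

**Proof:** We use induction on $k$, the case $k=1$ being trivial. By Theorem 1, Step 2 meets an optimum clustering. It examines $O(n^{dk})$ tuples in $O(n)$ time each. Step 1 takes $O(n^{d(k-1)+1}+n\log n+n^d)$ time. $\square$

## 3 Linear algebra for the all-pairs sum of squared errors

Summing (1) over $c\in A$ shows that $|A|V(A)$ is the sum of $\|x-y\|^2$ over the unordered pairs in $A$. Splitting a cluster therefore never increases the cost. So it suffices to find a cheapest *labeling* $\lambda:S\to\{1,\dots,k\}$, with empty classes allowed, and then to split off single points until there are $k$ clusters. We may again assume $k\ge2$.

Write $\hat x=(\|x\|^2,x,1)\in\mathbb R^{d+2}$. Call $\lambda$ *separable* if there are $w_1,\dots,w_k\in\mathbb R^{d+2}$ such that

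$$(w_l-w_{\lambda(x)})\cdot\hat x>0\qquad(x\in S,\ l\ne\lambda(x)).\tag{3}$$

The next lemma is the exchange argument of [6, Theorem 2], with a rule added to deal with ties.

**Lemma 4** *Some cheapest labeling is separable.*

**Proof:** Among the cheapest labelings choose one that minimizes $\sum_x\lambda(x)$, and put $f_j(x)=\sum_{y:\lambda(y)=j}\|x-y\|^2$. Changing the label of $x$ from $j=\lambda(x)$ to $l$ changes the cost by $f_l(x)-f_j(x)$. By the choice of $\lambda$, this is nonnegative, and it is positive when $l<j$. Hence, for small enough $\varepsilon>0$ and every $x\in S$, the label $\lambda(x)$ is the unique $j$ minimizing $f_j(x)+\varepsilon j$. Expanding the squares shows that $f_j(x)+\varepsilon j$ has the form $w_j\cdot\hat x$. $\square$

To list the separable labelings we use the standard minimum-norm argument for linear inequalities, in the form found in [12, Lemma 7].

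**Lemma 5** *Let $D=(d+2)(k-1)$. A list of $O(n^D)$ labelings that includes all separable ones can be produced in $O(n^{D+1})$ time.*

**Proof:** Let $\lambda$ be separable. By subtracting $w_k$ from every $w_j$ and scaling, we may assume that $w_k=0$ and that every left-hand side in (3) is at least $1$. This is a feasible system of inequalities $a\cdot w\ge1$ in the unknown $w=(w_1,\dots,w_{k-1})\in\mathbb R^D$. Each row $a$ is determined by a point and two labels, so it belongs to a set $R$ of at most $nk^2$ vectors that does not depend on $\lambda$.

Let $w$ be a solution of minimum norm, and call a row of the system tight if $a\cdot w=1$. Then $w$ lies in the span of the tight rows. Otherwise, slightly shrinking its component orthogonal to that span would give a shorter solution. Choose a basis of the span among the tight rows, and let $M$ be the matrix with these rows. Since $Mw=\mathbf 1$ and $w$ is in the row space of $M$,

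$$w=M^{\mathsf T}(MM^{\mathsf T})^{-1}\mathbf 1 .$$

We therefore evaluate this formula for each of the $O(n^D)$ nonempty linearly independent subsets of $R$. For each resulting $w$, we label every $x$ by a $j$ minimizing $w_j\cdot\hat x$, which takes $O(n)$ time. The labeling $\lambda$ is among those produced. $\square$

The cost $\sum_j|S_j|V(S_j)$ of a labeling, summed over its nonempty classes $S_j$, can be evaluated in $O(n)$ time. Lemmas 4 and 5 thus give the following.

**Theorem 3** *For fixed $d$ and $k$, a $k$-clustering with minimum all-pairs sum of squared errors can be found in $O(n^{(d+2)(k-1)+1})$ time, and hence in $O(n^{(d+2)k+1})$ time.* $\square$

## 4 Concluding remarks

Theorems 2 and 3 together give Theorem 5 of [6] in full. They remain true if points are repeated. Distinctness was used only to obtain $\sigma>0$. If $\sigma=0$, then $E_{k-1}=0$, and splitting any cluster with at least two points gives an optimum $k$-clustering.

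The simplification in Section 2 comes from not listing every Voronoi partition. An arbitrary one may occupy a very thin cell in the space of centers, whereas the cell of an optimum one contains a box whose size and approximate position we can predict. Accordingly, we have bypassed, and not reproved, the $O(n^{dk})$ bound on the number of all Voronoi partitions [6, Theorem 3]. The randomized approximation algorithms of [6] are also outside the scope of this paper.

The constant in the size of $G$ is large, and we have not tried to reduce it. It would be interesting to know whether a much smaller set of candidates has the property in Theorem 1.

## References

[1] T. Bai, J. W. Bjerde, F. V. Fomin, Y. H. More and X. Xu: The blessing of low dimensionality for $(k,z)$-clustering. arXiv:2612.27002, 2026.

[2] T. Bai, F. Fomin and X. Xu: Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

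[3] S. Basu, R. Pollack and M.-F. Roy: *Algorithms in Real Algebraic Geometry*. 2nd edition, Springer, 2006.

[4] S. Har-Peled and S. Mazumdar: On coresets for $k$-means and $k$-median clustering. *Proceedings of the 36th Annual ACM Symposium on Theory of Computing*, 2004, pp.291–300.

[5] J. A. Hartigan and M. A. Wong: Algorithm AS 136: A $k$-means clustering algorithm. *Applied Statistics*, Vol.28 (1979), pp.100–108.

[6] M. Inaba, N. Katoh and H. Imai: Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *Proceedings of the 10th Annual Symposium on Computational Geometry*, 1994, pp.332–339. Journal version: *IEICE Transactions on Information and Systems*, Vol.E83-D (2000), pp.1199–1206. Theorem numbers refer to the 1994 version.

[7] A. Likas, N. Vlassis and J. J. Verbeek: The global $k$-means clustering algorithm. *Pattern Recognition*, Vol.36 (2003), pp.451–461.

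[8] B. Manthey and J. van Rhijn: Worst-case and smoothed analysis of the Hartigan–Wong method for $k$-means clustering. arXiv:2309.10368, 2023.

[9] J. Matoušek: On approximate geometric $k$-clustering. *Discrete & Computational Geometry*, Vol.24 (2000), pp.61–84.

[10] S. Onn and U. G. Rothblum: Convex combinatorial optimization. *Discrete & Computational Geometry*, Vol.32 (2004), pp.549–566.

[11] R. Ostrovsky, Y. Rabani, L. J. Schulman and C. Swamy: The effectiveness of Lloyd-type methods for the $k$-means problem. *Journal of the ACM*, Vol.59, No.6 (2012), Article 28.

[12] J. Tan: Subexponential algorithms for continuous Euclidean $k$-means in subpolylogarithmic dimension. arXiv:2611.25305, 2026.

[13] M. Telgarsky and A. Vattani: Hartigan's method: $k$-means clustering without Voronoi. *Proceedings of the 13th International Conference on Artificial Intelligence and Statistics*, 2010, pp.820–827.

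[14] H. E. Warren: Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, Vol.133 (1968), pp.167–178.
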